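\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\bar v}

\title{Exact Parallelization of Stochastic Algorithms:\\ Synchronization Is Bounded by Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many synchronization rounds are needed to reproduce a sequential stochastic algorithm exactly. The algorithms we consider repeatedly pick one of $N$ data elements at random and resample its local variable. The sampling weights may vary polynomially with a collection of additive shared variables. We prove that a black-box engine executes $T$ passes of any such algorithm with logarithmic work overhead and $\widetilde O(T+\I)$ expected rounds. Here $\I$ is the information that the state carries about the element just processed, summed over the run. For Gibbs samplers, $\I$ is at most the entropy production. A pass therefore takes polylogarithmically many rounds at equilibrium, inside a metastable mode, and on average over a long run from any start. No mixing or Dobrushin-type condition is needed. Far from equilibrium, we show that a single pass is P-hard. Lowering the exponent of $\I$ would give a polynomial parallel speedup for evaluating every Boolean circuit.
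\end{abstract}

\section{Introduction}

Many inference algorithms process one data element at a time. They withdraw the element's contribution from some shared statistics, draw a new value for it, and add the new contribution. Collapsed Gibbs sampling for latent Dirichlet allocation (LDA) is a well-known example~\cite{gs}. Each step reads statistics that the previous step may have changed, so these algorithms appear to be sequential.

Zhang and Jordan~\cite{splash} proposed that the system, rather than the programmer, should remove this obstacle. Their system Splash parallelizes sequential code by reweighting and averaging. They motivate the method by the idea that an update should depend on the distribution of the data processed, and hence not on its order. Their theorems concern stochastic gradient descent. For sampling algorithms, two questions remain. Can an engine reproduce the sequential run with few synchronizations? Is insensitivity to order the property that makes this possible?

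Exact parallel simulation is known to be efficient when the worst-case influences between variables form a matrix of bounded norm~\cite{ly}. Algorithms built on counts violate this condition by polynomial factors, because changing a small count by one can change many sampling probabilities by a constant. In this paper we answer both questions for a general class of such algorithms.

\paragraph{Order Information} Let $i_t$ be the element processed at step $t$, and let $X_t$ be the resulting state. For a run of $T$ passes over $N$ elements, define the \emph{order information}
\begin{equation}\label{eq:info}
\I:=\sum_{t=1}^{TN} I(i_t;X_t),
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information in nats. It measures how well the state reveals which element was processed last. The definition needs no target distribution. For a Gibbs sampler, $\I$ is at most the decrease in relative entropy during the run. It vanishes at equilibrium, however slowly the sampler mixes.

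\paragraph{Execution Engine} The engine fixes the random numbers, guesses the outcomes of many steps, and refines all guesses in parallel. It commits a prefix that it has verified and then starts again. These ingredients are known~\cite{ly,agr,gz}. The engine needs no model constants, and its output always equals the sequential output.

\medskip
Our main theorem is that this engine uses $\widetilde O(T+\I)$ rounds in expectation. When $\I=O(T)$, the speedup is nearly linear for up to $N/\mathrm{polylog}\,N$ threads. We also show that $\widetilde O(\sqrt{NK})$ rounds per pass always suffice, where $K$ is the number of values of a local variable. Finally, we encode any circuit in one pass of a Gibbs sampler with $K=2$. The encoding shows that neither the exponent of $\I$ nor that of $N$ can be lowered, unless all circuits admit a polynomial parallel speedup.

\section{Shared and Local Variables}

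Element $i\in\{1,\dots,N\}$, with $N\ge2$, holds a local variable $z_i\in\{1,\dots,K\}$. When $z_i=k$, it contributes a vector $\phi_i(k)\in[0,1]^D$ to the $D$ shared variables. We write
\[
v(z):=\sum_{i=1}^N\phi_i(z_i)\qquad\text{and}\qquad v^{-i}(z):=v(z)-\phi_i(z_i).
\]
At each step the algorithm picks $i$ uniformly at random, with replacement. It sets $z_i=k$ with probability $p_i(k|z)\propto w_{ik}(z)$, where the weight $w_{ik}(z)>0$ is a function of $v^{-i}(z)$. In the interface of~\cite{splash}, this is a delayed add, a read and an add. A \emph{pass} consists of $N$ steps, and a run has $n:=TN$ steps for an integer $T\ge1$. The initial state has an arbitrary distribution.

Our only assumption limits the relative change of a weight in terms of the relative changes of the shared variables.

\begin{assumption}\label{as:main}
There are $\alpha>0$, $L\ge1$ and numbers $\gamma_{ikc}\ge0$ with $\sum_{c=1}^D\gamma_{ikc}\le L$ such that, for all $i,k$ and all states $y,z$,
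\[
\Big|\log\frac{w_{ik}(y)}{w_{ik}(z)}\Big|\le\sum_{c=1}^D\gamma_{ikc}\Big|\log\frac{v^{-i}_c(y)+\alpha}{v^{-i}_c(z)+\alpha}\Big|.
\]
\end{assumption}

The assumption holds if each weight is an arbitrary positive constant times at most $L$ factors $(v_c^{-i}+a)^{\pm1}$ with $a\ge\alpha$. Any number of elements may read or write the same shared variable. The probabilities $p_i$ need not be the conditionals of a joint distribution.

For example, the LDA sampler with a vocabulary of size $W$ gives topic $k$ the weight
\[
\frac{(n_{dk}+\alpha_0)(n_{wk}+\beta_0)}{n_k+W\beta_0},
\]
where the counts exclude the current token. Thus $L=3$ and $\alpha=\min\{\alpha_0,\beta_0\}$. The over-sampled variant in~\cite{splash} draws ten topics of weight $1/10$ each. It fits with a ten-tuple as local variable and $L=30$. Other examples are collapsed latent class and mixed-membership models in which each weight involves a bounded number of counts.

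\section{Strategy for Parallelization}

\subsection{Two standard strategies}

The first strategy lets threads work with stale shared variables and merges their updates~\cite{newman,splash}. It needs few rounds, but it changes the algorithm. For LDA, such a sampler does not in general preserve the posterior~\cite{ihler,magnusson}.

The second strategy controls stale reads by a worst-case bound. The influence of $j$ on $i$ is the largest change of $p_i(\cdot|z)$, in total variation, caused by changing $z_j$. If the influence matrix has an $\ell_p$ operator norm at most $C$, then $O(CT+\log N)$ rounds suffice for exact simulation~\cite{ly}.

For LDA this norm is large. Take $K=2$, $\alpha_0=\beta_0=1$, and $\sqrt N$ documents that each contain each of $\sqrt N$ words once. Fix a token $i$. Give topic 1 to the rest of its document and topic 2 to the other occurrences of its word. Use the remaining tokens to balance the two topics. Changing any other token of the document now moves $p_i(2|z)$ from $\frac12+o(1)$ to $\frac23+o(1)$. Every row sum, and hence every $\ell_p$ norm, is $\Omega(\sqrt N)$.

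\subsection{Our strategy}

\paragraph{Random numbers} Step $t$ receives a uniform index $i_t$ and standard exponential variables $E_{t1},\dots,E_{tK}$, all independent. Define
\[
G_t(z):=\arg\min_k\ E_{tk}/w_{i_tk}(z).
\]
Given $i_t=i$, this value has law $p_i(\cdot|z)$. The sequential algorithm computes $Y_t=G_t(X_{t-1})$ and writes it to coordinate $i_t$, which gives $X_t$. We let $\F_t$ be generated by $X_0$ and the random numbers of steps $1,\dots,t$. For the analysis, the process is continued beyond step $n$.

\paragraph{Epochs} Let $R:=\lceil\log_2N\rceil+5$. An \emph{epoch} starts at a time $\sigma$ at which $X_\sigma$ is known. Set $X^0_t:=X_\sigma$ for all $t\ge\sigma$. In round $r=1,\dots,R$, compute
\[
Y^r_t:=G_t(X^{r-1}_{t-1})\qquad\text{in parallel for }t>\sigma.
\]
Let $X^r_t$ be the state obtained from $X_\sigma$ by writing $Y^r_{\sigma+1},\dots,Y^r_t$ to their coordinates in order. The epoch ends at the stopping time
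\[
\sigma':=\min\big\{\,n,\ \ \sigma+N,\ \ \inf\{t>\sigma:Y^R_t\ne Y^{R-1}_t\}\,\big\}.
\]
The engine commits the values $Y^R_t$ for $\sigma<t\le\sigma'$.

These values are correct, by induction on $t$. If $t\le\sigma'$ and round $R$ is correct before step $t$, then so is round $R-1$. Hence $X^{R-1}_{t-1}=X_{t-1}$ and $Y^R_t=Y_t$.

\paragraph{Cost} To find $\sigma'$, the engine runs the $R$ rounds on windows of length $1,2,4,\dots$ until a window contains $\sigma'$. An epoch thus takes at most $R^2$ rounds. Its windows have total length less than $4(\sigma'-\sigma)$, so the entire run evaluates at most $4Rn$ updates.

Between rounds, the shared variables read by each step are prefix sums of the guessed increments. Sorting the reads and writes by variable and time computes them all. This takes logarithmic depth, or a constant number of MapReduce steps on machines with polynomial memory~\cite{gsz}.

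\subsection{A toy example}

Let each element be off or on, and let $v$ count the elements that are on. Give ``off'' the weight $1$ and ``on'' the weight $v^{-i}+1$. Every pairwise influence is $1/6$, so the influence matrix has norm $(N-1)/6$. The worst-case bound offers no speedup.

The influences are large only while $v$ is small, and then $v$ grows quickly. After $t\ll N$ steps from the all-off state, the last element processed is likely to be one of the at most $t$ elements that are on. The state therefore reveals a great deal about the order of processing. Our proof makes this link general. The engine can be slow only when some shared variable doubles quickly, and repeated quick doublings require order information.

\section{Synchronization Analysis}

Let $\mathsf{Rounds}$ be the number of rounds that the engine uses for $T$ passes. With $m$ threads, each thread evaluates at most $4Rn/m+\mathsf{Rounds}$ updates. The notation $\widetilde O$ treats $L$ and $\alpha$ as constants and hides powers of $\log(ND)$.

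\paragraph{General algorithms} The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $h:=\max\{\alpha,4\log(32ND)\}$. Under Assumption~\ref{as:main}, for every initial distribution,
\[
\E[\mathsf{Rounds}]\le 700\,R^2\,(8h/\alpha)^{14L}\,(T+\I).
\]
\end{theorem}

The factor multiplying $T+\I$ does not depend on $K$. It is $e^{O(L)}\log^2N$ when $\alpha\ge4\log(32ND)$. We have not optimized the constants, which enter only the analysis.

\paragraph{Gibbs samplers} Suppose that the $p_i$ are the conditionals of a distribution $\pi$, and let $\mu_t$ be the law of $X_t$. The \emph{entropy production} of the run is
\[
\Sigma:=\KL(\mu_0\|\pi)-\KL(\mu_n\|\pi).
\]
Appendix~\ref{app:gibbs} proves the following consequence.

\begin{corollary}\label{cor:gibbs}
For a Gibbs sampler satisfying Assumption~\ref{as:main}, we have $\I\le\Sigma$, and so $\E[\mathsf{Rounds}]=\widetilde O(T+\Sigma)$. Moreover, $\E[\mathsf{Rounds}]=\widetilde O(T)$ in each of the following cases.
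\begin{enumerate}
\item[(a)] The initial law satisfies $\KL(\mu_0\|\pi)\le T$.
\item[(b)] The initial law is $\pi(\cdot|\Omega)$, and one step from this law leaves the set $\Omega$ with probability at most $n^{-3}$.
\item[(c)] The initial law is arbitrary and $T\ge\max_z\log(1/\pi(z))$.
\end{enumerate}
\end{corollary}

Case (b) covers metastable modes, including those of exponentially small mass. For LDA with fixed priors, the threshold in case (c) is $O(N\log(NK))$ on every corpus, whatever the mixing time.

\paragraph{Far from equilibrium} A short run from a cold start can have order information of order $N$. The same engine then satisfies a second bound, proved in Appendix~\ref{app:sqrt}.

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{as:main}, for every initial distribution,
\[
\E[\mathsf{Rounds}]\le14\,R^2\,T\sqrt{NKL\log(e+N/\alpha)}.
\]
\end{theorem}

\paragraph{Limits of parallelization} We now show that one pass can carry out a sequential computation nearly as long as these bounds allow. Consider monotone circuits with assigned inputs, fan-in at most two and fan-out at most two. Any Boolean circuit of fan-in two can be put in this form in NC, with a constant-factor increase in size. Evaluating such circuits is P-complete~\cite{gold}. The proof of the next theorem is in Appendix~\ref{app:hard}.

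\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1)$ there is a constant $L$ with the following property. For large $g$, a circuit with $g$ gates can be transformed in NC into a Gibbs sampler and an initial state such that:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:main} holds with $K=2$, $\alpha=1$, $D=4g$ and $N\le g^{2+\epsilon}$.
\item[(b)] After one pass, a designated shared variable reveals the value of the circuit with probability at least $0.9$.
\item[(c)] This pass has $\I\le\Sigma\le g^{1+\epsilon}$.
\end{enumerate}
\end{theorem}

The theorem constrains every polynomial-work simulator, even one that samples $X_n$ only within total variation distance $0.1$. Polylogarithmic depth per pass from every start would imply $\mathrm P\subseteq\mathrm{BPNC}$. Suppose instead that, for some $\delta>0$ and every $L$, the depth were $\widetilde O(T+\I^{1-\delta})$, or $\widetilde O(TN^{1/2-\delta})$ when $K=2$. Taking $\epsilon$ small, we could then evaluate every circuit with $g$ gates in randomized depth $g^{1-\Omega(\delta)}$ and polynomial work. No such algorithm is known. In this conditional sense, the exponents of $\I$ and $N$ in Theorems~\ref{thm:main} and~\ref{thm:sqrt} are optimal.

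\section{Related Work}

The closest work is that of Liu and Yin~\cite{ly}, who simulate single-site dynamics by fixed-point iteration with common random numbers. Feng, Hayes and Yin~\cite{fhy} treat Metropolis chains under a Lipschitz condition. Both analyses bound influences uniformly over states, and their guarantees hold from every start. Theorem~\ref{thm:hard} shows that such a guarantee should not be expected for our class. To our knowledge, Theorem~\ref{thm:main} is the first bound on the rounds of exact simulation in terms of order information or entropy production.

Committing a verified prefix appears in the work of Anari, Gao and Rubinstein~\cite{agr} and of Grazzi and Zanella~\cite{gz}. The latter prove a square-root speedup for Metropolis chains on smooth targets, and Theorem~\ref{thm:sqrt} rests on a similar birthday-type estimate. Other parallel samplers for spin systems replace the chain by a different process~\cite{lee,adh}.

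For topic models, the usual alternatives are stale samplers~\cite{newman,ihler} and partially collapsed samplers~\cite{magnusson}. The latter preserve the posterior but run a different chain. Errors of asynchronous Gibbs sampling have been bounded under Dobrushin's condition~\cite{desa,ddj}.

Feldman et al.~\cite{mud} connect order-invariance with distributed computation for deterministic streaming algorithms. Their simulation is not time-efficient. Hardness of spin dynamics with prescribed random numbers was studied by Machta and Greenlaw~\cite{mg}. Theorem~\ref{thm:hard} concerns the output distribution of a single pass.

We borrow three further tools. The exponential race is a form of correlated sampling~\cite{kt}, and its agreement probability is known~\cite{mj,la}. Comparing forward and backward path measures is standard in stochastic thermodynamics~\cite{kpv}. Controlling time averages by entropy production goes back to work on hydrodynamic limits~\cite{gpv}.

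\section{Conclusion}

For resampling algorithms with polynomial dependence on shared variables, exact automatic parallelization is possible. Up to polylogarithmic factors, the number of rounds is at most the number of passes plus the order information.

The result has limits. Its logarithmic factors are large, and it bounds rounds rather than message volume. It assumes sampling with replacement. It does not cover updates that read the element's own previous value, as Metropolis steps do.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\rho:=(8h/\alpha)^{2L}$, so that $\rho\ge64$ and $\rho\ge8hL/\alpha$. Let $\vb_c(z):=v_c(z)+h$. We write $y\approx x$ if $\frac12\le\vb_c(y)/\vb_c(x)\le2$ for every $c$. Define the inflow to variable $c$ and the growth rate by
\[
B_c(z):=\sum_{i,k}p_i(k|z)\,\phi_{ic}(k)\qquad\text{and}\qquad\Lambda(z):=\max\Big\{1,\ \max_c\frac{B_c(z)}{\vb_c(z)}\Big\}.
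\]

If $y\approx x$, then $\vb_c(x)\le2(v_c^{-i}(y)+1+h)$. Since $h\ge\max\{1,\alpha\}$, we obtain
\begin{equation}\label{eq:box}
\frac{\alpha}{4h}\,\vb_c(x)\le v^{-i}_c(y)+\alpha\le2\,\vb_c(x).
\end{equation}
This also holds for $y=x$. By Assumption~\ref{as:main}, the weights at $x$ and $y$ differ by a factor of at most $\sqrt\rho$. Therefore
\begin{equation}\label{eq:compare}
\frac1\rho\le\frac{p_i(k|y)}{p_i(k|x)}\le\rho\qquad\text{and}\qquad\frac1{2\rho}\le\frac{\Lambda(y)}{\Lambda(x)}\le2\rho .
\end{equation}

We use one tail bound throughout. Let $\xi_1,\xi_2,\dots\in[0,1]$ be a finite adapted sequence whose conditional means sum to at most $a/8$, for a constant $a\ge h$. The inequality $e^\xi\le1+(e-1)\xi$ gives
\begin{equation}\label{eq:tail}
P\Big(\sum_t\xi_t\ge a/2\Big)\le e^{(e-1)a/8-a/2}\le e^{-h/4}\le\frac1{32ND}.
\end{equation}

Divide the sequential run into \emph{phases}, and let $b:=\lceil N/16\rceil$. A phase that starts at time $s$ ends at the first $t>s$ such that $X_t\not\approx X_s$, or $t=s+b$, or $t=n$. Let $J$ be the number of phases. The theorem follows from three lemmas, which are proved at the end of this section.

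\begin{lemma}\label{lem:epoch}
Suppose that an epoch starts at time $\sigma$ in state $x$, and let $\ell:=\lfloor N/(\rho^4\Lambda(x))\rfloor$. Given $\F_\sigma$, with probability at least $1/2$ we have $Y^{R-1}_t=Y^R_t=Y_t$ and $X_t\approx x$ for all $\sigma<t\le\sigma+\ell$.
\end{lemma}

\begin{lemma}\label{lem:growth}
We have $\frac1N\,\E\big[\sum_{t=0}^{n-1}\Lambda(X_t)\big]\le8\rho^2\,\E[J]$.
\end{lemma}

\begin{lemma}\label{lem:phases}
We have $\E[J]\le21T+\I$.
\end{lemma}

Call an epoch good if the event of Lemma~\ref{lem:epoch} occurs. In expectation, at least half of the epochs are good. Since $\ell<N$, a good epoch that is not the last one contains at least $\ell+1$ steps. By~\eqref{eq:compare}, it satisfies
\[
\sum_{t=\sigma}^{\sigma'-1}\Lambda(X_t)\ge(\ell+1)\frac{\Lambda(x)}{2\rho}\ge\frac N{2\rho^5}.
\]
The expected number of epochs is thus at most
\[
2+\frac{4\rho^5}N\,\E\Big[\sum_{t=0}^{n-1}\Lambda(X_t)\Big]\le2+32\rho^7(21T+\I)\le700\rho^7(T+\I).
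\]
Each epoch takes at most $R^2$ rounds, which proves the theorem.

\subsection{Proof of Lemma~\ref{lem:epoch}}

We begin with a property of the exponential race. Let $G$ and $G'$ be the winners for weight vectors $w$ and $w'$ under the same exponentials. Let $p$ and $p'$ be their laws, and put $\lambda_k:=|\log(w_k/w'_k)|$. Conditioning on the $k$-th exponential gives
\[
P(G=G'=k)=\frac1S,\qquad\text{where}\quad S:=\sum_l\max\Big\{\frac{w_l}{w_k},\frac{w'_l}{w'_k}\Big\}\ge\frac1{p'_k}.
\]
Since $1-e^{-a}\le a$, we also have
\[
S-\frac1{p_k}=\sum_l\Big(\frac{w'_l}{w'_k}-\frac{w_l}{w_k}\Big)_+\le\sum_l\frac{p'_l}{p'_k}(\lambda_k+\lambda_l).
\]
It follows that
\begin{equation}\label{eq:race}
P(G=k,\ G'\ne k)=p_k\,\frac{S-1/p_k}{S}\le p_k\Big(\lambda_k+\sum_lp'_l\lambda_l\Big).
\end{equation}

Condition on $\F_\sigma$ and shift time so that $\sigma=0$. Let $\tau$ be the first time at which one of $X_t,X^1_t,\dots,X^R_t$ is not $\approx x$. The event $\{t\le\tau\}$ belongs to $\F_{t-1}$.

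\paragraph{Staying near $x$:} Fix $c$ and a round $r\ge1$. If $\tau\le\ell$ and $\vb_c(X^r_\tau)>2\vb_c(x)$, then
\[
\sum_{t\le\ell}\one\{t\le\tau\}\,\phi_{i_tc}(Y^r_t)>\vb_c(x).
\]
By~\eqref{eq:compare}, the conditional means of these terms sum to at most $\ell\rho B_c(x)/N\le\vb_c(x)/8$.

If $\tau\le\ell$ and $\vb_c(X^r_\tau)<\vb_c(x)/2$, then $\sum_{t\le\ell}\phi_{i_tc}(x_{i_t})>\vb_c(x)/2$. The means of these terms sum to $\ell v_c(x)/N\le\vb_c(x)/8$.

Both statements also hold for the sequential run. Using~\eqref{eq:tail} and $R+1\le4N$, we conclude that
\begin{equation}\label{eq:exit}
P(\tau\le\ell)\le\frac{2D(R+1)}{32ND}\le\frac14.
\end{equation}

\paragraph{Contraction of errors:} We measure errors relative to the size of each shared variable:
\[
\delta_c(y,z):=\frac1{\vb_c(x)}\sum_j|\phi_{jc}(y_j)-\phi_{jc}(z_j)|,\qquad
\varepsilon_r:=\max_{c,\ t\le\ell}\E\big[\one\{t\le\tau\}\,\delta_c(X^r_{t-1},X_{t-1})\big].
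\]
Suppose that $y\approx x$ and $z\approx x$. By Assumption~\ref{as:main} and the lower bound in~\eqref{eq:box},
\[
\Big|\log\frac{w_{ik}(y)}{w_{ik}(z)}\Big|\le\frac{4h}\alpha\sum_c\gamma_{ikc}\,\delta_c(y,z).
\]
Let $\Gamma_{ikc}:=\gamma_{ikc}+\sum_lp_i(l|x)\gamma_{ilc}$. These coefficients do not depend on $y$ or $z$, and $\sum_c\Gamma_{ikc}\le2L$. Inequalities~\eqref{eq:race} and~\eqref{eq:compare} give
\[
P\big(i_t=i,\ G_t(y)=k\ne G_t(z)\big)\le\frac{4h\rho^2}{\alpha N}\,p_i(k|x)\sum_c\Gamma_{ikc}\,\delta_c(y,z).
\]
Apply this conditionally on $\F_{t-1}$, with $y=X^r_{t-1}$ and $z=X_{t-1}$. Since $8hL/\alpha\le\rho$, for $t\le\ell$ and $r<R$ we obtain
\begin{equation}\label{eq:wrong}
P\big(t\le\tau,\ i_t=i,\ Y^{r+1}_t=k\ne Y_t\big)\le\frac{\rho^3}N\,p_i(k|x)\,\varepsilon_r .
\end{equation}
The same bound holds with $Y^{r+1}_t$ and $Y_t$ exchanged.

The states $X^{r+1}_{t-1}$ and $X_{t-1}$ differ in a coordinate only if its latest updates differ. Hence
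\[
\vb_c(x)\,\delta_c(X^{r+1}_{t-1},X_{t-1})\le\sum_{u<t}\one\{Y^{r+1}_u\ne Y_u\}\big(\phi_{i_uc}(Y^{r+1}_u)+\phi_{i_uc}(Y_u)\big).
\]
Multiply by $\one\{t\le\tau\}$, which is at most $\one\{u\le\tau\}$, and use~\eqref{eq:wrong}. This yields
\[
\varepsilon_{r+1}\le\frac{2\ell\rho^3\Lambda(x)}N\,\varepsilon_r\le\frac{\varepsilon_r}2.
\]
For the initial guess we have $\vb_c(x)\,\delta_c(x,X_{t-1})\le\sum_{u<t}\big(\phi_{i_uc}(x_{i_u})+\phi_{i_uc}(Y_u)\big)$. Thus $\varepsilon_0\le\ell(1+\rho\Lambda(x))/N\le1$, and $\varepsilon_r\le2^{-r}$.

Now sum~\eqref{eq:wrong} over $i$, $k$ and $t\le\ell$. Round $r+1$ makes an error by time $\min\{\ell,\tau\}$ with probability at most $\ell\rho^3\varepsilon_r\le N2^{-r}$. For rounds $R-1$ and $R$ together, this is at most $6N2^{-R}\le3/16$. Combining this with~\eqref{eq:exit} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:growth}}

Condition on the past at the start of a phase. Let $x$ be its initial state, and let $\theta\le N$ be its length. We claim that $\Lambda(x)\,\E[\theta]\le4\rho N$. This is immediate if $\Lambda(x)=1$.

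Otherwise choose $c$ with $B_c(x)=\Lambda(x)\vb_c(x)$. From a state $y\approx x$, the expected change of $v_c$ in one step is
\[
\frac{B_c(y)-v_c(y)}N\ge\Big(\frac{\Lambda(x)}\rho-2\Big)\frac{\vb_c(x)}N .
\]
Over the whole phase, $v_c$ increases by at most $\vb_c(x)+1\le2\vb_c(x)$. Optional stopping gives $(\Lambda(x)/\rho-2)\,\E[\theta]\le2N$, and the claim follows.

By~\eqref{eq:compare}, every step of the phase starts from a state with growth rate at most $2\rho\Lambda(x)$. The phase therefore contributes at most $8\rho^2N$ to the sum in conditional expectation. Phases start at stopping times, so summing over them proves the lemma.

\subsection{Proof of Lemma~\ref{lem:phases}}

At most $16T$ phases have length $b$, and one phase ends at time $n$. In each remaining phase, some $\vb_c$ either falls below half of its initial value or more than doubles.

For any fixed state $z$, we have $b\,v_c(z)/N\le v_c(z)/16+1\le\vb_c(z)/8$. If $j_1,\dots,j_b$ are independent uniform indices, then~\eqref{eq:tail} gives
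\begin{equation}\label{eq:fall}
P\Big(\sum_{u=1}^b\phi_{j_uc}(z_{j_u})\ge\frac{\vb_c(z)}2\ \text{ for some }c\Big)\le\frac1N.
\end{equation}
A fall requires this event, with $z$ the initial state of the phase. There are at most $n$ phases, so the expected number that end in a fall is at most $T$.

Call $[s,t]$ a \emph{burst} if $0<t-s\le b$ and $\vb_c(X_t)>2\vb_c(X_s)$ for some $c$. Let $U$ be the largest number of bursts in $[0,n]$ with disjoint interiors. It remains to show that $\E[U]\le\I+eT$. We do so by reading a burst backward in time, as a fall.

Let $P$ be the law of $(X_0,i_1,X_1,\dots,i_n,X_n)$. By the Markov property, it factors as
\[
P(X_n)\prod_{t=1}^nP(i_t\mid X_t)\,P(X_{t-1}\mid X_t,i_t).
\]
Define a second law $Q$ by replacing each factor $P(i_t\mid X_t)$ with $1/N$. When the pair $(X_t,i_t)$ has probability zero under $P$, let $X_{t-1}=X_t$ under $Q$. Since $i_t$ is uniform under $P$,
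\begin{equation}\label{eq:kl}
\KL(P\|Q)=\sum_{t=1}^n\E\big[\log\big(N\,P(i_t\mid X_t)\big)\big]=\I .
\end{equation}

Under $Q$, as under $P$, the states $X_{t-1}$ and $X_t$ differ at most in coordinate $i_t$. If $[s,t]$ is a burst and $z=X_t$, then for some $c$,
\[
\frac{\vb_c(z)}2<v_c(z)-v_c(X_s)\le\sum_{u=s+1}^t\phi_{i_uc}(z_{i_u}).
\]
Under $Q$, the indices $i_t,i_{t-1},\dots,i_1$ are uniform and independent, given $X_t,\dots,X_n$. By~\eqref{eq:fall}, the conditional probability that some burst ends at time $t$ is at most $1/N$.

If $U\ge j$, there are times $0=t_0<t_1<\dots<t_j$ such that, for each $l\ge1$, some burst ends at $t_l$ and starts no earlier than $t_{l-1}$. Fix these times. The events with index greater than $l$ are determined by $X_{t_l},\dots,X_n$. Conditioning successively for $l=1,\dots,j$ bounds the probability of all $j$ events by $N^{-j}$. Hence
\[
Q(U\ge j)\le\binom njN^{-j}\le\frac{T^j}{j!}\qquad\text{and}\qquad\E_Q[e^U]\le e^{eT}.
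\]
The variational inequality $\E_P[U]\le\KL(P\|Q)+\log\E_Q[e^U]$ and~\eqref{eq:kl} give $\E[U]\le\I+eT$. Altogether,
\[
\E[J]\le16T+1+T+eT+\I\le21T+\I .
\]

\section{Proof of Corollary~\ref{cor:gibbs}}\label{app:gibbs}

Let $P_i$ be the kernel that resamples coordinate $i$. Given $i_t=i$, the law of $X_t$ is $\mu_{t-1}P_i$. Since $\pi P_i=\pi$, the data processing inequality gives
\[
I(i_t;X_t)+\KL(\mu_t\|\pi)=\frac1N\sum_i\KL(\mu_{t-1}P_i\|\pi)\le\KL(\mu_{t-1}\|\pi).
\]
Summing over $t$ yields $\I\le\Sigma\le\KL(\mu_0\|\pi)\le\max_z\log(1/\pi(z))$. This proves the first claim and cases (a) and (c).

For case (b), let $\widetilde X_t$ start at $X_0$ and use the same random numbers, but reject moves that leave $\Omega$. Each of its coordinate updates is reversible for $\pi(\cdot|\Omega)$. Hence $\widetilde X_t$ has this law and is independent of $i_t$.

Let $A$ be the event that a rejection has occurred by time $t$. Then $P(A)\le n^{-2}$, and $X_t=\widetilde X_t$ outside $A$. Writing $\mathrm{Ent}$ for Shannon entropy, the chain rule gives
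\[
I(i_t;X_t)\le I(i_t;\widetilde X_t,\one_A,X_t)\le\mathrm{Ent}(\one_A)+P(A)\log N\le n^{-2}\log(en^3).
\]
Thus $\I\le2$, and Theorem~\ref{thm:main} applies.

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

Let $\lambda:=\log(e+N/\alpha)$ and $f_{ic}(t):=\log(v_c^{-i}(X_t)+\alpha)$. We first bound the total variation of $f_{ic}$ over time.

Fix a state $z$, and write $a_j:=\phi_{jc}(z_j)$ and $a:=\sum_{j\ne i}a_j$. The function $u\mapsto-\log(1-u)$ is convex and vanishes at zero, so it is superadditive. The negative part of the next increment of $f_{ic}$ therefore has expectation at most
\[
\frac1N\sum_{j\ne i}-\log\Big(1-\frac{a_j}{a+\alpha}\Big)\le\frac1N\log\Big(1+\frac a\alpha\Big)\le\frac\lambda N.
\]
The range of $f_{ic}$ has length at most $\lambda$. Its expected total variation is thus at most $\lambda+2T\lambda\le3T\lambda$. Define
\[
V_t:=\sum_{i,k,c}\gamma_{ikc}\,|f_{ic}(t)-f_{ic}(t-1)|\qquad\text{and}\qquad M:=KL\lambda .
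\]
Then $\E[\sum_{t\le n}V_t]\le3TNM$.

Let $\sigma$ be the start of the epoch containing step $t$, which is determined by $\F_{t-1}$. The first round computes $Y^1_t=G_t(X_\sigma)$. Summing~\eqref{eq:race} over $k$ and applying Assumption~\ref{as:main}, we get
\begin{equation}\label{eq:stale}
P(Y^1_t\ne Y_t\mid\F_{t-1})\le\frac2N\sum_{\sigma<u<t}V_u .
\end{equation}

Fix an integer $1\le\ell\le N$. At most $n/\ell$ epochs have length at least $\ell$. Every shorter epoch, except possibly the last, ends in a disagreement. Its first round must contain an error, since otherwise all of its rounds would be correct.

Sum~\eqref{eq:stale} over the steps with $t-\sigma<\ell$. Each $V_u$ occurs at most $\ell$ times, so the expected number of epochs is at most
\[
1+TN/\ell+6\ell TM .
\]
If $M<N$, the choice $\ell=\lceil\sqrt{N/M}\,\rceil$ makes this at most $14T\sqrt{NM}$. If $M\ge N$, the trivial bound $n$ suffices. Multiplying by $R^2$ proves the theorem.

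\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Interactions in a Gibbs sampler are symmetric, so we must keep a gate from switching on its own inputs. We do this by separating the scales at which a gate reads and writes. We also cap the number of active elements, which keeps the entropy production small.

\paragraph{Construction:} Count the inputs as gates, and treat a gate with one input as an OR gate. Set
\[
q:=\lceil g^{\epsilon/8}\rceil,\qquad\kappa:=2\lceil48/\epsilon\rceil,\qquad H:=q^{\kappa/2}\ge g^6.
\]
Gate $j$ has $8gq^6$ \emph{sensors} and $8gq^6$ \emph{drivers}. These are the elements, and each is off or on. For large $g$, we have $N=16g^2q^6\le g^{2+\epsilon}$, $H\ge N^2$ and $q\ge3$. All elements start off.

Let $s_j$ and $d_j$ count the sensors and drivers of gate $j$ that are on. The gate has four shared variables:
\[
s_j,\qquad d_j,\qquad a_j:=s_j+d_j,\qquad b_j:=d_j+\sum_{l:\ j\text{ is an input of }l}s_l .
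\]
Define the ramp
\[
\psi_e(u):=\min\big\{q,\ \max\{1,(u+1)/q^e\}\big\}^\kappa\qquad(e=0,2,4,6).
\]
At integers $u\ge0$, it equals $1$ if $u<q^e$ and $H^2$ if $u\ge q^{e+1}-1$.

Every off-weight is $1$. With all counts excluding the current element, the on-weights are
\begin{align*}
\text{sensor of }j:&\quad\eta_j\,\psi_0(a_j)\,\psi_2(s_j)^{-3}\prod_{l\text{ an input of }j}\psi_4(b_l),\\
\text{driver of }j:&\quad H^{-1}\,\psi_0(a_j)\,\psi_4(b_j)\,\psi_6(d_j)^{-3}.
\end{align*}
Here $\eta_j=H^{-3}$ for an AND gate, $\eta_j=H^{-1}$ for an OR gate or a false input, and $\eta_j=H$ for a true input.

An element reads exactly the variables to which it contributes, and each variable $c$ always enters through the same factor $\Psi_c$. The weights are therefore the conditional weights of
\[
\pi(z)\propto\prod_{i\text{ on}}\zeta_i\ \prod_c\ \prod_{u=0}^{v_c(z)-1}\Psi_c(u),
\]
where $\zeta_i$ is the leading constant in the on-weight of $i$. Assumption~\ref{as:main} holds with $\alpha=1$ and $L=6\kappa$. The construction is local and uses numbers with $O(\log g)$ bits, so it is in NC. This proves part (a).

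\paragraph{Correctness:} Call a step \emph{faulty} if it returns ``on'' when the on-weight is at most $1/H$, or ``off'' when the on-weight is at least $H$. The pass contains a fault with probability at most $N/H\le1/N$.

Divide the pass into $2g$ slots of $8gq^6$ steps. Assign two consecutive slots to each gate in topological order, first for its sensors and then for its drivers. Until $q^6$ distinct members of a group have been picked in its slot, each step picks a new member with probability at least $1/(4g)$. By a Chernoff bound, every group has $q^6$ distinct members picked in its slot, except with probability $2ge^{-q^6/4}$. For large $g$, this happens and there is no fault with probability at least $0.9$. Assume both events.

Without their factors $\psi_2^{-3}$ and $\psi_6^{-3}$, all on-weights are at most $H^5$. These factors reach $H^{-6}$ at the ends of their ramps. The absence of faults therefore implies that, at all times,
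\begin{equation}\label{eq:caps}
s_j\le q^3\qquad\text{and}\qquad d_j\le q^7 .
\end{equation}

False gates stay entirely off, by induction on time. If they are all off, then each false gate $j$ has $a_j=0$ and $b_j\le2q^3<q^4$. Hence $\psi_0(a_j)=\psi_4(b_j)=1$. Every element of a false gate then has on-weight at most $1/H$ and remains off.

Each true gate $j$ has $d_j\ge q^6$ from the end of its second slot onward, by induction in topological order. From the start of its first slot, each true input $l$ has $\psi_4(b_l)=H^2$. A sensor of $j$ then has on-weight at least $H$ unless at least $q^2$ other sensors of $j$ are on. So $s_j$ reaches $q^2$ during the slot and never again falls below $q^2$. From then on, a driver of $j$ sees $\psi_0(a_j)=H^2$. Its on-weight is at least $H$ unless at least $q^6$ other drivers of $j$ are on. The same argument gives $d_j\ge q^6$ from the end of the second slot.

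Thus the output gate has a positive driver count at the end of the pass exactly when the circuit is true. This proves part (b).

\paragraph{Entropy production:} The initial state is deterministic, so
\[
\Sigma=\E\Big[\log\frac{\pi(X_N)}{\pi(X_0)}\Big]+\mathrm{Ent}(X_N).
\]
The caps~\eqref{eq:caps} hold whenever there is no fault, and hence with probability at least $1-1/N$. The expected number of elements that are on in $X_N$ is therefore at most $M:=2gq^7+1$.

Switching on one element multiplies $\pi$ by at most $H^5$, so the first term is at most $5M\log H$. By subadditivity and concavity of entropy, the second term is at most $M\log(eN)$. Hence $\Sigma=O_\epsilon(g^{1+7\epsilon/8}\log g)$, which is at most $g^{1+\epsilon}$ for large $g$. Together with Corollary~\ref{cor:gibbs}, this proves part (c).

\begin{thebibliography}{99}\small
\bibitem{adh} N.~Anari, A.~Das and A.~Haqi. Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348, 2026.
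\bibitem{agr} N.~Anari, R.~Gao and A.~Rubinstein. Parallel sampling via counting. In \emph{STOC}, 2024.
\bibitem{ddj} C.~Daskalakis, N.~Dikkala and S.~Jayanti. HOGWILD!-Gibbs can be PanAccurate. In \emph{NeurIPS}, 2018.
\bibitem{desa} C.~De~Sa, K.~Olukotun and C.~R\'e. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. In \emph{ICML}, 2016.
\bibitem{mud} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein and Z.~Svitkina. On distributing symmetric streaming computations. \emph{ACM Trans. Algorithms}, 2010.
\bibitem{fhy} W.~Feng, T.~P. Hayes and Y.~Yin. Distributed Metropolis sampler with optimal parallelism. In \emph{SODA}, 2021.
\bibitem{gold} L.~M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News}, 1977.
\bibitem{gsz} M.~T. Goodrich, N.~Sitchinava and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.
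\bibitem{gz} S.~Grazzi and G.~Zanella. Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762, 2025.
\bibitem{gs} T.~L. Griffiths and M.~Steyvers. Finding scientific topics. \emph{PNAS}, 2004.
\bibitem{gpv} M.~Z. Guo, G.~C. Papanicolaou and S.~R.~S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.}, 1988.
\bibitem{ihler} A.~Ihler and D.~Newman. Understanding errors in approximate distributed latent Dirichlet allocation. \emph{IEEE Trans. Knowl. Data Eng.}, 2012.
\bibitem{kpv} R.~Kawai, J.~M.~R. Parrondo and C.~Van den Broeck. Dissipation: the phase-space perspective. \emph{Phys. Rev. Lett.}, 2007.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 2002.
\bibitem{lee} H.~Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2023.
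\bibitem{la} C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{ly} H.~Liu and Y.~Yin. Simple parallel algorithms for single-site dynamics. In \emph{STOC}, 2022. arXiv:2111.04044.
\bibitem{mg} J.~Machta and R.~Greenlaw. The computational complexity of generating random fractals. \emph{J. Stat. Phys.}, 1996.
\bibitem{magnusson} M.~Magnusson, L.~Jonsson, M.~Villani and D.~Broman. Sparse partially collapsed MCMC for parallel inference in topic models. arXiv:1506.03784, 2015.
\bibitem{mj} R.~Moulton and Y.~Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In \emph{ICDM}, 2018.
\bibitem{newman} D.~Newman, A.~Asuncion, P.~Smyth and M.~Welling. Distributed algorithms for topic models. \emph{JMLR}, 2009.
\bibitem{splash} Y.~Zhang and M.~I. Jordan. Splash: user-friendly programming interface for parallelizing stochastic algorithms. arXiv:1506.07552, 2015.
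\end{thebibliography}

\end{document}
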